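# Non-symmetric Support Vector Machines Beyond the 1/n Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast two touching, linearly separable classes can be learned from $n$ noise-free examples. Under a mild condition, the mean error of the support vector machine has exact order $1/n$ in every dimension. A new non-symmetric machine has mean error at most $n^{-b/a+o(1)}$ on log-concave classes whose masses within distance $u$ of the separating hyperplane are $u^a$ and $u^b$, $a\le b$. We prove matching lower bounds. We also show that every subexponential rate can be reached on touching classes, while an exponential rate cannot.

## 1 Introduction

The error of a linear classifier trained on $n$ noise-free examples is expected to decay like $1/n$. This order is minimax [17], also for log-concave inputs [3], and every machine suffers it on some fixed distribution [1, 7]. Sharp margin bounds for the support vector machine (SVM) do not go below it [15], and neither do the rates obtained by assuming little mass near the boundary [14]. The faster rates of [2] need a Hölder continuous regression function, which for noise-free labels forces a gap between the classes. Can $1/n$ be beaten when the classes touch?

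Feng [12] approached generalization through extreme values. For uniform inputs on the line he computed the error of the SVM exactly, and he reduced it by a constant factor with a non-symmetric machine that also uses non-extremal examples. He asked what happens for other distributions and dimensions, and whether an *exponential machine* exists. Uneven margins [19] and the influence of the tails on the SVM [10] have been studied since. To our knowledge the optimal learning curve for unequal tails has not been found.

Here we show that the examples discarded by the SVM can be worth an arbitrary power of $n$. Firstly, the order $1/n$ is universal for the SVM on touching convex classes, however unequal they are (Theorem 1). Secondly, we construct a machine which beats this order without knowing the distribution (Theorems 2 and 3). For a ball resting on a cube in $\mathbb R^d$ its error is at most $n^{-(d+1)/2+o(1)}$. Thirdly, we find the optimal learning curve. If $A_+(u)$ and $A_-(u)$ are the class masses within distance $u$ of the boundary, and $A_-$ is smaller by a power, that curve is
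$$A_-(\Theta(s_n)),\qquad\text{where}\quad A_-(s_n)=e^{-nA_+(s_n)}$$
(Theorem 4). For polytopes the optimal exponent is the codimension of the contact set (Theorem 5). For arbitrary touching convex bodies, our machine gains a power of $n$ whenever any machine can do so robustly (Theorem 6). Finally we settle the question of the exponential machine (Theorem 7).

The idea is to locate the sharper of the two edges and to classify just beyond it. Several ingredients have precedents. Extrapolating to an endpoint from order statistics goes back to [22], and dilating a convex hull to [21]. Rates for locating soft edges appear in [16]. Closest in spirit is [11], where extreme value theory extends halfspace depth beyond the sample, with an application to classification. Our cap arguments follow the tradition of [4].

## 2 Models

A *problem* $P$ is a pair of measures $\mu_+,\mu_-$ on $\mathbb R^d$, with densities $p_\pm$ and positive masses adding up to one. An example $(x,y)$ has law $\mu_y(dx)$. All problems are separable: some affine function $\ell^*$ with unit gradient, called a *teacher*, satisfies $y\ell^*(x)\ge0$ almost surely. The *profiles* are
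$$A_y(u)=\mu_y\{|\ell^*|\le u\}.$$
The classes *touch* if their supports have a common point.

A *machine* is any measurable, possibly randomized, rule turning $n$ independent examples into a classifier. Its generalization error $\epsilon(n)$ is the probability that this classifier errs on a new example. A hyperplane $\ell$ *separates the sample* if $y_i\ell(x_i)\ge0$ for all $i$.

A class is *$K$-log-concave* if $g\le p_y\le Kg$ for some log-concave $g$. It has *order $m$*, where $d\le m<\infty$, if moreover $g=\psi^{m-d}$ on a convex body and $g=0$ outside, with $\psi\ge0$ concave. Thus a uniform distribution on a convex body has order $d$. By Borell's theorem [5], for every $v\ne0$ the tail
$$T(z)=\int_{v\cdot x\ge z}g(x)\,dx \tag{1}$$
is log-concave, and for order $m$ the function $T^{1/m}$ is concave where it is positive.

The SVM is the affine function $f$ of smallest gradient norm with $y_if(x_i)\ge1$ for all $i$. It is unique when both labels occur. Events concerning $f$ are understood to include this condition, which fails with exponentially small probability. *Support vectors* are the examples with $y_if(x_i)=1$. Each label has at least one and, almost surely, at most $d$. Deleting other examples does not change $f$.

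The letters $c,C$ denote positive constants independent of $n$.

## 3 Generalization Errors: The Symmetric SVM

We begin with the masses $v_y=\mu_y\{yf\le1\}$ that violate the margin.

**Lemma 1.** *For $n\ge8d$, $u>0$ and integers $M\ge2$,*
$$\Pr(v_++v_->u)\le16^de^{-nu/4},\qquad \Pr\Big(v_y\le\frac1{Mn}\Big)\le\frac4M .$$

*Proof.* The first bound uses the block argument of [8]. Split the sample into $4d$ nearly equal blocks. Then $f$ is the SVM of some $2d$ blocks, and the remaining examples, at least $n/4$ of them, respect its margin. Take a union bound over the choice of blocks.

For the second bound draw $(M-1)n$ more examples and add those with label $y$ to the sample. By exchangeability, the probability that all support vectors with label $y$ are old examples is at most $1/M$. If $v_y\le1/(Mn)$, this happens with conditional probability at least $(1-1/(Mn))^{Mn}\ge1/4$. ∎

**Theorem 1.** *Suppose there are $x_0\in\mathbb R^d$ and $\kappa>0$ such that*
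$$p_y\big((x_0+x)/2\big)\ge\kappa\,p_y(x)\quad\text{for all }x,y. \tag{2}$$
*Then the SVM satisfies $c/n\le \mathbb E\epsilon(n)\le C/n$ for large $n$, with $c,C$ depending only on $d,\kappa$.*

Condition (2) holds for all touching classes of finite order, with $x_0$ a common point. It also holds for Gaussian densities cut by a hyperplane and multiplied by nonnegative powers of the distance to it.

*Proof.* The upper bound follows from Lemma 1. For the lower bound take $x_0=0$, so that
$$\mu_y(B/2)\ge\kappa'\mu_y(B),\qquad\kappa'=2^{-d}\kappa, \tag{3}$$
for every Borel set $B$. Call a sample *balanced* if $|f(0)|<1/6$, and let $q$ be the probability of an unbalanced sample. We first prove $q\ge c$.

*A few moves destroy balance.* For a unit vector $w$ let $a_y=\min_{i:y_i=y}y\,w\cdot x_i$. The SVM direction maximizes $a_++a_-$, and for this direction $f(0)=(a_--a_+)/(a_-+a_+)$. A balanced sample therefore has $a_\pm>0$ and $a_+/a_-<7/5$.

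Start from a balanced sample, and let $V$ be its set of positive support vectors. As long as some unmoved $x\in V$ has value less than $1$ at $x/2$ under the current SVM, replace $x$ by $x/2$. After at most $d$ moves we reach an SVM $f'$, with distances $a'_\pm$, such that $f'(x/2)\ge1$ for all $x\in V$.

Test the old direction on the new sample, and the new direction on $V$ together with the negative examples. This gives
$$a'_++a'_-\ge a_+/2+a_-,\qquad 2a'_++a'_-\le a_++a_- .$$
Hence $a'_+\le a_+/2$ and $a'_-\ge a_-$, so $f'(0)\ge3/17>1/6$.

*Each move costs a bounded factor.* Call the halving of a positive example *legal* if it produces a support vector of the new sample. Suppose one of the moves above is illegal. The new SVM $\tilde f$ is then the SVM of the sample without $x$, and $\tilde f(x/2)>1$. It differs from the SVM before the move, so $\tilde f(x)<1$ and consequently $\tilde f(0)>1$.

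Let $U'$ be the set of samples having a positive example $x$ whose deletion gives $\tilde f(x)<1<\tilde f(0)$. The SVMs of $n-1$ and $n$ examples differ with probability at most $2d/n$. So Lemma 1 and the Cauchy–Schwarz inequality give
$$\Pr(U')\le n\,\mathbb E_{n-1}\big[v_+1\{f(0)>1\}\big]\le C\sqrt{q+2d/n}.$$

Let $U_j$ consist of the samples that at most $j$ legal moves can make unbalanced or bring into $U'$. Applying (3) to the $i$-th example,
$$\Pr(U_{j+1})\le\Pr(U_j)+\frac1{\kappa'}\sum_i\Pr(U_j,\ i\text{ is a positive support vector})\le\Big(1+\frac d{\kappa'}\Big)\Pr(U_j).$$
We have shown that $\Pr(U_d)=1-o(1)$. Thus $q+C\sqrt{q+2d/n}\ge c$, and $q\ge c$ for large $n$.

*Imbalance causes errors.* By Lemma 1 with a large fixed $M$, with probability at least $q/2$ the sample is unbalanced and $v_\pm\ge1/(Mn)$. Say $f(0)\ge1/6$, the other case being symmetric. Then $f(x)\ge-1$ implies $f(x/8)>0$, and (3) yields $\epsilon(n)\ge\kappa'^3v_-\ge c/n$. ∎

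## 4 Non-symmetric SVM

The machine has an integer parameter $k$ and a stretch $\lambda\ge1$.

1. For a label $y$ and a vector $v$, let $X_1(v)\ge X_2(v)\ge\cdots$ be the values of $v\cdot x$ on the examples with label $y$. Form the *envelope*
$$E_y=\{x:\ v\cdot x\le X_1(v)+\lambda\,(X_1(v)-X_k(v))\ \text{ for all }v\}.$$
If there are fewer than $k$ such examples, put $E_y=\mathbb R^d$.
2. Say that $y$ *wins at $j$* if, for every hyperplane separating the sample, more than half of the $j$ nearest examples have label $y$, however ties are broken. Select the winner at the smallest $j\ge2k$ that has one, and $+$ if there is none.
3. If $y$ is selected, predict $y$ on $E_y$ and $-y$ elsewhere.

We write $M_y$ for the machine that always selects $y$. The *default machine* takes $k=\lambda=\lceil\ln^3n\rceil$ and needs no information about the problem.

Let $\hat\mu_y(B)$ be the fraction of all examples that have label $y$ and lie in $B$. The next lemma is the relative deviation bound of Vapnik and Chervonenkis [6, Theorem 5.1] for a family of VC dimension $O(d)$.

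**Lemma 2.** *Let $n\ge2$, $r\ge1$ and $\gamma=C_1(d\ln n+r)/n$, with $C_1$ a suitable absolute constant. There is an event $G$ of probability at least $1-e^{-r}$ on which, for both labels and all sets $B=\{v\cdot x\in J\}$ with $J$ an interval,*
$$|\hat\mu_y(B)-\mu_y(B)|\le\sqrt{\gamma\max(\hat\mu_y(B),\mu_y(B))}.$$
*In particular $\mu_y(B)\le2\hat\mu_y(B)+\gamma$ and $\hat\mu_y(B)\le2\mu_y(B)+\gamma$.*

For the default machine we always take $r=\ln^2n$.

**Lemma 3.** *Let the positive class be $K$-log-concave with mass above $3k/n$, and let $k\ge9Kn\gamma$. The following hold on $G$.*

*(a) If the class has order $m$ and $\lambda\ge m$, then $E_+$ contains its support.*

*(b) If $\lambda\ge C_2d\,(r+\ln(3dK))$, with $C_2$ a suitable absolute constant, then $\mu_+(\mathbb R^d\setminus E_+)\le e^{-r}$.*

*Proof.* By Lemma 2 there are at least $k$ positive examples, and in every direction the tail (1) satisfies
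$$T(X_1)\le\gamma,\qquad T(X_k)\ge\frac{k/n-\gamma}{2K}\ge4\gamma .$$
Put $z=X_1+\lambda(X_1-X_k)$.

(a) If $T(z)>0$, concavity gives
$$T(z)^{1/m}\le\big((1+\lambda)4^{-1/m}-\lambda\big)\,T(X_k)^{1/m}.$$
The right side is negative because $(1+1/\lambda)^m<4$. So $T(z)=0$.

(b) Log-concavity gives $T(z)\le4^{-\lambda}\int g$. Normalize $g$ to a probability density. Then every point outside $E_+$ lies in a halfspace of $g$-mass at most $4^{-\lambda}$.

Put the centroid of $g$ at $0$ and let $M=\sup g$. Every halfspace containing $0$ has mass at least $1/e$ [20], and $g(0)\ge e^{-d}M$ [13]. Let
$$\zeta=\frac{e^{-r}}{3dK},\qquad L=\{g\ge4^{-d}\zeta^2M\}.$$
Since $g((1-\zeta)x+\zeta x')\ge g(x)g(x')/M$, a halfspace containing a point of $(1-\zeta)L$ has mass at least $\zeta^{d+2}4^{-d}/e>4^{-\lambda}$. Hence $(1-\zeta)L\subset E_+$.

Log-concavity at midpoints gives $\int\sqrt{gM}\le2^d$, so the mass outside $L$ is at most $\zeta$. Also $g((1-\zeta)x)\ge e^{-d\zeta}g(x)$. Therefore $(1-\zeta)L$ has mass at least $(1-\zeta)^{d+1}e^{-d\zeta}\ge1-3d\zeta$. Passing to $\mu_+$ costs at most a factor $K$. ∎

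**Theorem 2.** *Assume the conditions of Lemma 3(a) or 3(b). The negative class may be arbitrary. If $A_+(u)>3k/n$, then $M_+$ satisfies*
$$\mathbb E\epsilon(n)\le A_-(\lambda u)+2e^{-r}.$$

*Proof.* On $G$ at least $k$ positive examples have $0\le\ell^*\le u$. Taking $v=-\nabla\ell^*$ shows that $E_+\subset\{\ell^*\ge-\lambda u\}$. So the error on the negative class is at most $A_-(\lambda u)$. Lemma 3 bounds the error on the positive class, and $G$ fails with probability at most $e^{-r}$. ∎

All requirements on $k$ and $\lambda$ are polynomial in $d$. It remains to show that Step 2 finds the sharper class.

**Lemma 4.** *Suppose the teacher is unique, $A_+(u)>0$ for $u>0$, and $A_-(u)/A_+(u)\to0$ as $u\to0$. If $9n\gamma\le k=o(n)$, then for large $n$ the label $+$ is selected on $G$.*

*Proof.* Fix $u_0>0$ with $A_-\le A_+/20$ on $(0,u_0]$. Put $A=A_++A_-$ and $j_0=\lceil nA(u_0)/2\rceil$.

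On $G$, every hyperplane separating the sample has error at most $2\gamma\to0$. By compactness and uniqueness these hyperplanes converge uniformly to the teacher. Since the profiles are continuous, Lemma 2 shows that the number of examples with label $y$ within distance $u$ of such a hyperplane is $n(A_y(u)+o(1))$, uniformly in $u$ and in the hyperplane. Thus its $j_0$ nearest examples lie within distance $u_0$, and at most $(1/21+o(1))j_0$ of them are negative. So $+$ wins at $j_0$.

Now let $2k\le j\le j_0$, and let $u\le u_0$ be the distance from the teacher to its $j$-th nearest example. There are almost surely no ties. Lemma 2 gives $nA_+(u)\le2j+n\gamma$. The number of negative examples among these $j$ is therefore at most
$$n(2A_-(u)+\gamma)\le j/5+1.1\,n\gamma<j/2 .$$
The teacher separates the sample, so $-$ does not win at $j$. ∎

**Theorem 3.** *Let both classes be $K$-log-concave and let the teacher be unique. Suppose the profiles are $u^{a+o(1)}$ and $u^{b+o(1)}$ as $u\to0$, in either order, with $a\le b$. Then the default machine satisfies*
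$$\mathbb E\epsilon(n)\le n^{-b/a+o(1)}.$$

*Proof.* For large $n$ the conditions of Lemma 3(b) hold for both classes. If $a<b$, use Lemma 4, with the labels exchanged if necessary, and Theorem 2 with $u=n^{-1/a+o(1)}$. If $a=b$, Theorem 2 bounds both $M_+$ and $M_-$, and the selected machine errs at most by their sum. ∎

A ball resting on a face of a cube has $a=1$ and $b=(d+1)/2$. This gives the rate stated in the Introduction, while Theorem 1 keeps the SVM at $1/n$.

## 5 Generalization Errors: Optimality

We use an unequal form of Le Cam's two-point method, in the spirit of [9].

**Lemma 5.** *Let problems $Q,Q'$ have densities $q_\pm,q'_\pm$. Suppose $Q\ge\beta\nu$ and $Q'\ge\beta'\nu$ for a probability law $\nu$ on examples. Then every machine satisfies*
$$\mathbb E_Q\epsilon(n)+\mathbb E_{Q'}\epsilon(n)\ge\int\min(\beta^nq_+,\ \beta'^nq'_-)\,dx .$$
*If the total variation distance between $Q$ and $Q'$ is $\tau$, one may take $\beta=\beta'=1-\tau$.*

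*Proof.* Let $\pi(x)$ be the probability of predicting $+$ at $x$ after $n$ examples from $\nu$. The two mean errors are at least $\beta^n\int(1-\pi)q_+$ and $\beta'^n\int\pi q'_-$. For the last claim take $\nu$ proportional to $\min(Q,Q')$. ∎

Let $\varphi_\pm$ be positive, nondecreasing and log-concave on $(0,1]$, with $\int_0^1(\varphi_++\varphi_-)=1$. Let $\varphi_+^{1/(m-d)}$ be concave for some $m>d$, and put $\Phi_y(u)=\int_0^u\varphi_y$. Denote by $\mathcal P$ the family of problems in $\mathbb R^d$ with touching log-concave classes, the positive one of order $m$ with $K=1$, such that
$$\Phi_y(u)\le A_y(u)\le\Phi_y(2u)\qquad(0<u\le1/2).$$

**Theorem 4.** *Suppose $\Phi_-(u)\le\Phi_+(u)^{1+\eta}$ for some $\eta>0$ and all small $u$. Define $s_n$ by $\Phi_-(s_n)=\exp(-n\Phi_+(s_n))$. Then for large $n$*
$$\tfrac14\,\Phi_-(cs_n)\le\inf_{\rm machines}\ \sup_{P\in\mathcal P}\mathbb E\epsilon(n)\le3\,\Phi_-(Cs_n).$$
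*The upper bound is attained by $M_+$.*

*Proof.* Clearly $s_n\to0$. The number $r=n\Phi_+(s_n)$ satisfies $r\ge(1+\eta)\ln(n/r)$, so $r\ge(1+\eta/2)\ln n$ for large $n$.

For the upper bound take $\lambda=m$, $k=\lceil9C_1(d+1)r\rceil$ and $u=4ks_n/r$. Convexity of $\Phi_+$ gives $A_+(u)\ge4k/n$. Theorem 2 bounds the mean error by $\Phi_-(2mu)+2\Phi_-(s_n)$.

For the lower bound we work on the line, and multiply by the uniform law on $[0,1]^{d-1}$ afterwards. Let $s\le1/4$. Start from the densities $\varphi_+(x)$ and $\varphi_-(s-x)$, which overlap on $(0,s)$. To *squeeze* a class, replace $\varphi_y(u)$ by
$$\varphi_y\big(\min(u,2u-2s)\big)\,1\{s<u\le1\}.$$
This preserves the concavity assumptions, withdraws the edge by $s$, and removes mass $\Phi_y(2s)/2$ without adding any. At distance $u\le1/2$ from the new edge the density lies between $\varphi_y(u)$ and $\varphi_y(2u)$.

Obtain $Q$ by squeezing the negative class, $Q'$ by squeezing the positive class, and $\nu$ by squeezing both, normalizing each time. The normalizing constants lie in $[1/2,1]$. Hence $Q,Q'\in\mathcal P$, and
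$$Q\ge(1-\Phi_+(2s))\,\nu,\qquad Q'\ge(1-\Phi_-(2s))\,\nu .$$
Lemma 5, with the integral restricted to $(s/3,2s/3)$, gives
$$\sup_{P\in\mathcal P}\mathbb E\epsilon(n)\ge\tfrac12\min_y\ \Phi_y(s/3)\,(1-\Phi_y(2s))^n. \tag{4}$$

Take $s=\sigma s_n/2$, with $\sigma>0$ so small that $(1-2\sigma)(1+\eta/2)>1$. Convexity gives $\Phi_+(2s)\le\sigma r/n$, and the assumption on $\varphi_+$ gives $\Phi_+(s/3)\ge(\sigma/6)^mr/n$. For large $n$ the term $y=+$ is therefore at least
$$(\sigma/6)^me^{-2\sigma r}/n\ge e^{-r}=\Phi_-(s_n).$$
The term $y=-$ is at least $\Phi_-(s/3)/2$, because $ne^{-r}\to0$. ∎

With $\Phi_+(u)\propto u^a$, $a\ge1$, the optimal learning curve is thus of order $(\ln n/n)^{b/a}$ if $\Phi_-(u)\propto u^b$, $b>a$. In particular the logarithm is necessary. If $\varphi_-(u)\propto\exp(-u^{-\alpha})$, the curve is $\exp(-\Theta(n^{\alpha/(a+\alpha)}))$. For $b=a$, inequality (4) still holds and gives $c/n$.

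The shape of the contact can also help, even between congruent classes. Let $K_\pm$ be convex supports with intersection $F\neq\emptyset$, containing balls $B(x_\pm,\rho)$. For $0<\sigma<1$, convexity gives
$$(1-\sigma)F+\sigma B(x_-,\rho)\subset\big(K_++\sigma(x_--x_+)\big)\cap K_- . \tag{5}$$

**Theorem 5.** *Let the classes be uniform on convex polytopes whose intersection has dimension $j\ge0$. The default machine has mean error at most $n^{-(d-j)+o(1)}$. Every machine has mean error at least $cn^{-(d-j)}$ on some translate of the problem.*

*Proof.* On $G$, the envelope $E_y$ contains $K_y$ by Lemma 3(a). By Lemma 2, at least $k$ examples with label $y$ lie within $Ck/n$ of each facet hyperplane of $K_y$. So $E_y$ violates each facet inequality by at most $C\lambda k/n$.

Hoffman's bound [18] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Whichever label is selected, the misclassified points therefore lie within $C\lambda k/n$ of $F$. They have volume $O((\lambda k/n)^{d-j})$.

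For the lower bound translate the problem by $(x_--x_+)/n$. The total variation distance is $O(1/n)$, and the overlap in (5) has volume at least $cn^{-(d-j)}$. Apply Lemma 5. ∎

General convex bodies need not have exponents, and their contact may look different at every scale. Even then the default machine misses no robust polynomial gain.

**Theorem 6.** *There is $c_d>0$, depending only on $d$, with the following property. Let the classes of $P$ be uniform on touching convex bodies, and let $0<\eta<1$. For every large $n$, at least one of the following holds.*

*(i) The default machine has mean error at most $n^{-1-c_d\eta}$ on $P$.*

*(ii) There are two problems of the same kind, within total variation distance $n^{-1+\eta}$ of $P$, such that every machine has mean error at least $n^{-1-\eta}$ on one of them.*

*Proof.* Put $\theta=n^{-c_d\eta}$ and $\delta=k/n$, so that $\gamma=o(\delta)$. Write $X\lesssim Y$ if $X\le\theta^{-C}Y$ for large $n$, with $C$ depending only on $d$. This notation absorbs powers of $\ln n$ and constants depending on $P$.

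If (i) fails, some sample in $G$ gives error at least $\theta/(2n)$. Fix it, and suppose by symmetry that $+$ is selected. Since $E_+\supset K_+$, the convex set $R=E_+\cap K_-$ has mass at least $\theta/(2n)$.

*Step 1: $R$ contains a large ball.* Choose a cap $D=K_+\cap\{\ell^*\le u^*\}$ of mass $\delta$. By John's theorem there are affine coordinates in which $B(0,1)\subset D\subset B(0,d)$. Envelopes are affinely equivariant, and in these coordinates both densities are of order $\delta$.

For a unit vector $v$ let $h(v)=\max_{K_+}v\cdot x\ge1$ and $s(v)=h(v)-X_k(v)$. The definition of $E_+$ and Lemma 2 give
$$E_+\subset\{v\cdot x\le h(v)+\lambda s(v)\},\qquad {\rm vol}\big(K_+\cap\{v\cdot x\ge h(v)-s(v)\}\big)\le3\,{\rm vol}(D). \tag{6}$$
If $X_k(v)<-1$, the cap in (6) contains the convex hull of $B(0,1)$ and the example attaining $X_k(v)$. This forces $X_k(v)\ge-C$. Hence $s(v)\le Ch(v)$ in every direction, and $E_+\subset(1+C\lambda)K_+$.

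For $x\in R$ we have $\ell^*(x)\le0$, so $x/(1+C\lambda)\in D$ and $|x|\lesssim1$. As ${\rm vol}(R)\gtrsim1$, the convex set $R$ contains a ball $B(x_1,2\rho)$ with $\rho\gtrsim1$. Put $B'=B(x_1,\rho)$.

*Step 2: the positive class can be extended cheaply over $B'$.* Let $K'={\rm conv}(K_+\cup B')$. There is $\zeta\in(0,1)$ with $\zeta\gtrsim1$ and $B'\subset(1-\zeta)R$.

Any point of $K'\setminus K_+$ lies on a segment that leaves $K_+$ at a boundary point $z$ and ends at some $x'\in B'$. Some outer unit normal $v$ at $z$ has $v\cdot x'\ge h(v)$. By (6),
$$h(v)\le(1-\zeta)(h(v)+\lambda s(v)),\qquad\text{so}\qquad\zeta h(v)\le\lambda s(v).$$
The set ${\rm conv}(\{z\}\cup B(0,1))$ has volume at least $c|z|$ and width at most $2h(v)$ in direction $v$. Shrunk about $z$ by the factor $\zeta/(2\lambda)$, it fits inside the cap in (6). Thus $|z|\lesssim1$, and ${\rm vol}(K'\setminus K_+)\lesssim1$.

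*Step 3: a hyperplane through $x_1$ nearly separates the classes.* The label $-$ did not win at $2k$. So there are a hyperplane $\ell$ separating the sample and a number $u$ such that at least $k$ positive examples have $\ell\le u$, while fewer than $2k$ examples have $|\ell|<u$. It follows that $R\subset\{\ell\ge-\lambda u\}$. Lemma 2 gives $u>0$ and
$$\mu_y\{y\ell\le0\}\le\gamma,\qquad\mu_+\{\ell\le u\}\ge\delta/3,\qquad\mu_-\{\ell\ge-u\}\le5\delta .$$

No point of $K_+$ has $\ell\le-u/2$. Otherwise, shrinking $K_+\cap\{\ell\le u\}$ about it by the factor $1/3$ would give $\gamma\ge3^{-d-1}\delta$. So a common point of $K_\pm$ has $\ell>-u/2$. Shrinking about that point by the factor $1/(2\lambda)$ shows that
$$\mu_-\{\ell\ge-\lambda u\}\le5(2\lambda)^d\delta .$$

If $\ell(x_1)\le0$, put $\ell'=\ell-\ell(x_1)$. Otherwise let $\ell'$ be the convex combination of $\ell$ and $\ell^*$ that vanishes at $x_1$. This combination is nonconstant because $\ell$ has small error, and up to a null set it errs only where $\ell$ errs. In both cases the sets
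$$K'\cap\{\ell'\le0\},\qquad K_-\cap\{\ell'\ge0\}$$
have volume $\lesssim1$. They are convex and each contains half of $B'$, so they have diameter $\lesssim1$.

Scale $\ell'$ to unit gradient. The set $K'\cap\{\ell'\le\rho\}$ also has diameter $\lesssim1$, since halving it about the point of $B'$ where $\ell'=-\rho$ maps it into $K'\cap\{\ell'\le0\}$.

*Step 4: two problems.* For $0\le\tau\le\rho/2$, let $Q_\tau$ have supports $K'\cap\{\ell'\ge\tau\}$ and $K_-\cap\{\ell'\le\tau\}$, with the constant densities of $P$, renormalized. By Steps 2 and 3 its distance from $P$ is $\lesssim1/n$, and its distance from $Q_0$ is $\lesssim\tau/n$. Choose $\tau\gtrsim1$ so that the latter is at most $1/n$.

The positive class of $Q_0$ and the negative class of $Q_\tau$ both contain $B'\cap\{0\le\ell'\le\tau\}$, which has mass $\gtrsim1/n$ under each. By Lemma 5, every machine has mean error at least $\theta^C/n$ on one of the two. Taking $c_d$ small enough gives (ii). ∎

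## 6 Exponential Machines

We now return to Feng's last question. For a single problem there is a trivial machine with zero error, so we let the position of the problem be unknown. Write $P^z$ for the translate of $P$ by $z\in\mathbb R^d$.

**Theorem 7.** *(a) Let $P$ have touching log-concave classes. For any machine, even one that knows $P$, the set of $z$ for which the mean error on $P^z$ decays exponentially has Lebesgue measure zero.*

*(b) For every sequence $r_n=o(n)$ there is a problem $P$ with touching log-concave classes such that $M_+$, with suitable $k$ and $\lambda$, has mean error at most $e^{-r_n}$ on every $P^z$ for all large $n$.*

*Proof.* (a) Otherwise there are $c>0$, $n_0$ and a set $Z$ of positive measure on which the mean error is at most $e^{-cn}$ for all $n\ge n_0$. By Steinhaus's theorem, $Z-Z$ contains a neighbourhood of $0$. So for every small $\sigma$, two points of $Z$ differ by the vector $\sigma(x_--x_+)$ of (5).

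The distance $\tau$ between the corresponding problems tends to zero with $\sigma$. By (5), their overlap $\chi=\int\min(q_+,q'_-)$ is positive. Lemma 5 gives $2e^{-cn}\ge(1-\tau)^n\chi$ for all $n\ge n_0$. This is false once $1-\tau>e^{-c}$.

(b) We may assume $r_n\ge\ln n$. Give the positive class density $1/2$ on $[0,1]^d$. Take $\lambda=d$, $r=2r_n$ and $k=\lceil9n\gamma\rceil$. Theorem 2 bounds the mean error on every translate by $A_-(u_n)+2e^{-2r_n}$, where $u_n=Cr_n/n\to0$. The function
$$\psi(u)=\sup_n\ 2r_n\max(2-u/u_n,\,0)$$
is finite, convex and nonincreasing for $u>0$, and $\psi(u_n)\ge2r_n$. On an adjacent unit cube, give the negative class a density proportional to $e^{-\psi(u)}$ at distance $u$ from the common face. Then $A_-(u_n)\le Ce^{-2r_n}$, which proves the claim. ∎

## 7 Discussion

Under condition (2) the SVM obeys the $1/n$ law, however unequal the classes are. Examples that are not support vectors reveal how abruptly each class ends, and a machine that uses them can be faster by any power of $n$. For still thinner tails its error can come arbitrarily close to exponential decay. Several questions remain.

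- Our classifier is a convex region, and it can be evaluated in polynomial time for fixed $d$. We do not know a version whose running time is polynomial in $d$.
- The default machine attains the optimal exponents in Theorems 3 and 5. The sharp logarithm in Theorem 4 and the stretched exponential rates use a value of $k$ matched to the profiles.
- Theorem 6 tells when a robust polynomial gain exists, but determines its exponent only up to a factor depending on $d$. The exact exponent is open already for two round cones meeting at their tips.
- All our results assume correct labels. A single wrong label can change an envelope, so a perturbed model would require replacing $X_1$ by an interior order statistic.
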